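\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem*{weakcondition}{Condition 4$'$}

\title{An Elementary Proof of Sure Screening With Survival Outcome Using Restricted Mean Survival Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A screening rule for high-dimensional survival data should retain every active feature with high probability. Chen, Lam and Liu derived this property for an index based on restricted mean survival time by quoting two exponential inequalities for Kaplan--Meier estimators. We give a short proof that needs neither. The product rule bounds the estimation error, sample by sample, in terms of the largest error in the empirical frequency of a rectangle. Hoeffding's inequality for a proportion is the only result we quote. Under the assumptions of the original proof we recover its rate. The same argument covers ties, small strata and restriction at the last observed failure. Two examples show that assumptions left implicit in the original statement cannot be removed altogether.
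\end{abstract}

\section{Introduction}

Genomic studies of cancer record far more features than patients, so their analysis often begins by discarding features with a small marginal score. This step is justified by the sure screening property \cite{fan}, which says that all active features are kept with probability tending to one. To detect nonlinear effects on a censored outcome, Chen, Lam and Liu \cite{chen} split the sample at each value of a feature and compare the restricted mean survival time (RMST) of each part with that of the whole sample. Their main result, Theorem~2 of \cite{chen}, is the sure screening property of this score. Our references are to the 2023 arXiv version.

The difficulty in such a theorem is to control many stratified Kaplan--Meier (KM) curves at once, and it is usually delegated to other papers. The proof in \cite{chen} quotes an inequality of F\"oldes and Rejt\H{o} \cite{foldes} for the overall curve, and a lemma of Li et al.\ \cite{li} that is uniform in time and in the splitting point. A separate concentration argument handles the average over splitting points. The related theory of Hong et al.\ \cite{hong} rests on an inequality of Dabrowska \cite{dabrowska}. A sharper bound for a single KM curve was obtained by Bitouz\'e, Laurent and Massart \cite{blm} through empirical process theory.

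In this article all the curves, and their average, are controlled by one number: the largest difference between the sample frequency and the probability of a rectangle. The reduction to this number is deterministic, so it does not matter that the splitting points and restriction times are chosen from the data. A union bound over a grid then finishes the proof. We use no martingales, no empirical process theorems and no property of the KM estimator beyond its definition.

The ingredients have classical origins. Identity \eqref{e:identity} below is a form of the Duhamel equation \cite{gj} and of van der Laan's identity (see \cite{gill}), and the Duhamel equation is also the starting point of \cite{blm}. Pathwise KM bounds can alternatively be reached through the cumulative hazard and a Volterra inequality, as in \cite[Appendix B.5]{pathak}. That route divides by the empirical at-risk proportion, which ours avoids. Our averaging step is a version of Koksma's inequality \cite{kn}, and the grid comes from the usual proof of the Glivenko--Cantelli theorem. The contribution is their combination into a pathwise bound for the whole screening statistic.

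Section~2 defines the index and states the pathwise bound. Section~3 gives the screening theorem and compares its conditions with those of \cite{chen}. Section~4 is a short discussion. Appendix~A contains the proofs and Appendix~B the two examples.

\section{RMST Difference Measure}

Let $T\ge0$ be a failure time with survival function $S$, and let $\boldsymbol X=(X_1,\dots,X_{p_n})$ be the covariates. Censoring is independent, meaning that the censoring time $C\ge0$ is independent of $(T,\boldsymbol X)$. We observe $n$ independent copies of $(\boldsymbol X,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=\mathbf 1(T\le C)$. The distributions may have atoms and may depend on $n$. As in the proof in \cite{chen}, all restriction times lie in a fixed bounded interval $\mathcal T=[0,t^*]$.

A splitting point $x$ determines the strata $B^1(x)=[x,\infty)$ and $B^2(x)=(-\infty,x)$. For $r=1,2$ put
\[
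\pi_j^r(x)=P\{X_j\in B^r(x)\},\qquad S_j^r(t;x)=P\{T>t\mid X_j\in B^r(x)\}.
\]
Let $\hat S_j^r(t;x)$ and $\hat S(t)$ be the KM estimators from the stratum and from the whole sample. Given restriction times $\tau_j^r(x)$ and $\hat\tau_j^r(x)$, the RMST differences are
\[
g_j^r(x)=\Bigl|\int_0^{\tau_j^r(x)}\{S_j^r(t;x)-S(t)\}\,dt\Bigr|,\qquad
\hat g_j^r(x)=\Bigl|\int_0^{\hat\tau_j^r(x)}\{\hat S_j^r(t;x)-\hat S(t)\}\,dt\Bigr|.
\]
We set $g_j^r(x)=0$ if $\pi_j^r(x)=0$. Following \cite{chen}, strata with at most five subjects are discarded, so $\hat g_j^r(x)=0$ for them. The index and its estimator are
\[
d_j=\sum_{r=1}^2\int_{\mathcal X_j}g_j^r\,dF_j,\qquad
\hat d_j=\sum_{r=1}^2\int_{\mathcal X_j}\hat g_j^r\,d\hat F_j .
\]
Here $F_j$ and $\hat F_j$ are the true and empirical distributions of $X_j$, and $\mathcal X_j$ is any interval, possibly $\mathbb R$.

In \cite{chen}, $\hat\tau_j^r(x)$ is the \emph{last failure time}: the largest uncensored observation in $\mathcal T$ from the stratum. We take it to be $0$ if there is none. The time $\tau_j^r(x)$ must be related to $\hat\tau_j^r(x)$, or $\hat d_j$ need not estimate $d_j$ (Example~2). We treat two conventions together.

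\begin{itemize}
\item \emph{Matched times.} Here $\tau_j^r=\hat\tau_j^r$, and the common value is either a prespecified constant or the last failure time. The proof in \cite{chen} uses the same times in $d_j$ and $\hat d_j$ in this way. For this convention put $\rho_j\equiv0$.
\item \emph{Limiting times.} Here $\hat\tau_j^r(x)$ is the last failure time and $\tau_j^r(x)$ is its nonrandom counterpart $\tau_j^r(x;0)$, where
\[
\tau_j^r(x;u)=\inf\bigl\{t\ge0:\ P\{X_j\in B^r(x),\ t<Y\le t^*,\ \Delta=1\}\le u\bigr\}.
\]
For this convention put $\rho_j(u)=\sum_r\int_{\mathcal X_j}\{\tau_j^r(x;0)-\tau_j^r(x;u)\}\,dF_j(x)$.
\end{itemize}

The weight that $d_j$ gives to small strata is
\[
\omega_j(\delta)=\sum_{r=1}^2F_j\{x\in\mathcal X_j:\ 0<\pi_j^r(x)<\delta\}.
\]
Finally, write $\hat P$ for sample frequency and let
\[
D_j=\frac5n+\sup_A|\hat P(A)-P(A)|.
\]
The supremum is over the \emph{rectangles} $\{X_j\in B,\,Y\in J\}$ and $\{X_j\in B,\,Y\in J,\,\Delta=1\}$, where $B$ and $J$ are intervals. The term $5/n$ accounts for the discarded strata.

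\begin{theorem}\label{th:path}
Suppose that $P(C\ge t^*)\ge\gamma>0$. Then almost surely, for every $0<\delta\le1$,
\[
|\hat d_j-d_j|\le\frac{20t^*}{\gamma\delta}\,D_j+t^*\omega_j(\delta)+\rho_j(D_j).
\]
\end{theorem}

In the setting of the original proof the last two terms vanish for a fixed $\delta$, as explained below. The error is then at most a constant times $D_j$.

\section{Sure Independence Screening With the RMST Index}

\subsection{Sure Screening Property}

Let $\mathcal M_*$ be the set of covariates on which $E(T\mid\boldsymbol X)$ depends, and let $s_n=|\mathcal M_*|$. The selected set is $\hat{\mathcal M}=\{j:\hat d_j\ge\gamma_n\}$. All constants below are independent of $n$ and $j$. The first three conditions are those of \cite{chen}.

\begin{condition}
There are $\gamma,\eta,\lambda>0$ such that $S(t)P(C>t)>\gamma$, $P(X_j>x)\ge\eta$ and $P(T>t,X_j>x)\ge\lambda$ for all $j$, $t\in\mathcal T$ and $x\in\mathcal X_j$.
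\end{condition}

\begin{condition}
There is $m>0$ such that $\min_{j\in\mathcal M_*}d_j-\max_{j\notin\mathcal M_*}d_j>m$ for all large $n$.
\end{condition}

\begin{condition}
There are $c_0>0$ and $0<\phi<1/2$ such that $d_j\ge c_0n^{-\phi}$ for all $j\in\mathcal M_*$.
\end{condition}

Condition~1 bounds the probabilities of the upper strata only. The proof in \cite{chen} treats the lower strata by analogy, which presupposes the same bound for them, and it uses matched times. It therefore works under the case $L=0$ of the following condition.

\begin{condition}
There are $0<\eta\le1$ and $L\ge0$ such that $\omega_j(\eta)=0$ and $\rho_j(u)\le Lu$ for all $j$ and $u>0$.
\end{condition}

We also prove the theorem under a much weaker requirement, which holds automatically in a fixed model.

\begin{weakcondition}
As $\delta\downarrow0$, $\omega_j(\delta)+\rho_j(\delta)\to0$ uniformly in $n$ and $j\in\mathcal M_*$.
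\end{weakcondition}

\begin{theorem}\label{th:ss}
Assume Condition~3 and the first inequality of Condition~1, and let $\gamma_n=\frac12c_0n^{-\phi}$. In each of the following cases there are constants $b_1,b>0$ such that, for all $n$,
\[
P(\mathcal M_*\subset\hat{\mathcal M})\ge1-s_nb_1\exp\{a_n\}.
\]
\begin{itemize}
\item[(a)] Under Condition~4, this holds with $a_n=-bn^{1-2\phi}$.
\item[(b)] Under Conditions~2 and~4$'$, this holds with $a_n=-bn$.
\end{itemize}
\end{theorem}

\begin{corollary}[Size of the selected set]\label{co:size}
In case (a) there are constants $b_1,b>0$ such that
\[
P\Bigl(|\hat{\mathcal M}|\le\frac4{c_0}n^\phi\sum_jd_j\Bigr)\ge1-p_nb_1\exp\{-bn^{1-2\phi}\}.
\]
\end{corollary}

With matched last failure times, $d_j$ is itself random. The proof then shows that, outside an event of probability at most $s_nb_1e^{a_n}$, the inclusion holds whenever the realized $d_j$ obey the signal bound of Condition~3 in case (a), or of Condition~2 in case (b).

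\subsection{Relation to the Original Statement}

Theorem~2 of \cite{chen} asserts the displayed bound with some $a_n\to-\infty$. Its proof gives a negative multiple of $n^{1-2\phi}$, together with a logarithmic term that can be absorbed by changing constants. Case (a) thus recovers the theorem and its rate under the assumptions of that proof, without using Condition~2 or the constant $\lambda$. Case (b) gives a faster rate when Condition~2 is assumed, as it is in \cite{chen}.

Condition~4$'$ is only a uniformity requirement. For any one distribution, $\omega_j(\delta)\to0$ because the sets defining it decrease to the empty set. Also $\rho_j(\delta)\to0$ by bounded convergence, since $\tau_j^r(x;\delta)\uparrow\tau_j^r(x;0)$. Suppose, then, that $\mathcal M_*$ is a fixed finite set, and that $\mathcal X_j$ and the law of $(X_j,T,C)$ do not change with $n$ for active $j$. In this case \emph{Conditions~1--3 alone suffice}, under either convention. With matched times and continuous covariates, Condition~4$'$ holds even if the model changes with $n$, because $\omega_j(\delta)\le2\delta$. For general sequences of models, Appendix~B shows that the conclusion can fail if either half of Condition~4$'$ is omitted.

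The inequality $P(X_j>x)\ge\eta$ in Condition~1 forces $\mathcal X_j$ to omit the top of the range of $X_j$. Averaging $\hat g_j^r$ over all $n$ subjects can only increase $\hat d_j$, so Theorem~\ref{th:ss} holds for that average too. Case (b) does not need this inequality, and it applies with $\mathcal X_j=\mathbb R$ to Gaussian and heavy-tailed covariates.

\section{Discussion}

Sure screening for the RMST index reduces to a statement about sample proportions. Censoring is removed by one application of the product rule, and the average over splitting points is controlled because the strata are nested. The price of this elementary treatment is that the constants are crude, and we do not recover the sharp exponent of \cite{blm} for a single curve. The argument uses the independence of $C$ from both $T$ and $\boldsymbol X$. It does not address the weak limit theorem in \cite{chen}, or the iterative and interval-censored procedures studied there by simulation.

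\section*{Appendix A: Proofs}

We fix $j$ and omit it where possible. Suppose that a finite signed measure $\mu$ satisfies $|\mu(J)|\le D$ for every interval $J$. If $f$ is monotone on an interval $I$ and $0\le f\le M$, its upper level sets are intervals, so
\begin{equation}\label{e:layer}
\Bigl|\int_If\,d\mu\Bigr|=\Bigl|\int_0^M\mu\{u\in I:f(u)>s\}\,ds\Bigr|\le MD .
\end{equation}

\begin{lemma}\label{le:km}
Suppose that $P(C\ge t^*)\ge\gamma>0$. Let $B$ be an interval with $\pi=P(X\in B)>0$, let $S_B(t)=P(T>t\mid X\in B)$, and let $\hat S_B$ be the KM estimator from the subjects with $X\in B$. Then, for every sample and every $t\in\mathcal T$,
\[
|\hat S_B(t)-S_B(t)|\le\frac{2D}{\gamma\pi}.
\]
\end{lemma}

\begin{proof}
Put
\[
G(u)=P(C\ge u),\quad H(u)=P(X\in B,\,Y\ge u),\quad N(u)=P(X\in B,\,Y\le u,\,\Delta=1),
\]
and let $\hat H,\hat N$ be the corresponding sample frequencies. Independent censoring gives $H(u)=\pi G(u)S_B(u-)$ and $dN=-\pi G\,dS_B$. For $u\le t$, consider the tail of the KM product,
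\[
q(u)=\prod_{u<v\le t}\Bigl\{1-\frac{\hat N(v)-\hat N(v-)}{\hat H(v)}\Bigr\},
\]
where $v$ runs over the jumps of $\hat N$. This right-continuous step function increases from $q(0-)=\hat S_B(t)$ to $q(t)=1$. Comparing $q(v-)$ with $q(v)$ shows that $\hat H\,dq=q\,d\hat N$. The product rule $d(S_Bq)=S_B(u-)\,dq+q\,dS_B$ now yields
\begin{equation}\label{e:identity}
\pi\{S_B(t)-\hat S_B(t)\}
=\int_{[0,t]}\frac{H\,dq-q\,dN}{G}
=\int_{[0,t]}\frac{H-\hat H}{G}\,dq+\int_{[0,t]}\frac qG\,d(\hat N-N).
\end{equation}
The first integral on the right is at most $D/\gamma$ in absolute value, since $dq$ has mass at most one. So is the second, by \eqref{e:layer}, since $q/G$ is nondecreasing with values in $[0,1/\gamma]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:path}]
First take matched times, and fix and omit $r$. Both $g$ and $\hat g$ have values in $[0,t^*]$. The strata of probability zero are nested half-lines, so almost surely they are all empty in the sample and contribute nothing. The remaining splitting points form two intervals,
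\[
I=\{x\in\mathcal X:\pi(x)\ge\delta\},\qquad J=\{x\in\mathcal X:0<\pi(x)<\delta\}.
\]
On $I$, Lemma~\ref{le:km} applied to $B(x)$ and to $\mathbb R$ gives
\begin{equation}\label{e:one}
|\hat g-g|\le\frac{4t^*D}{\gamma\delta}.
\end{equation}
This also holds for a discarded stratum, because then $\delta\le\pi(x)\le D$.

Next let $x,x'\in I$ with $B(x')\subset B(x)$, so that $\tau(x')\le\tau(x)$. The curve $S(\cdot\,;x)$ is a mixture giving weight $\pi(x')/\pi(x)$ to $S(\cdot\,;x')$. The two curves therefore differ by at most $\{\pi(x)-\pi(x')\}/\delta$, and
\[
|g(x)-g(x')|\le\psi(x)-\psi(x'),\qquad\text{where }\psi=\tau+t^*\pi/\delta .
\]
Thus $\psi$ and $\psi+g$ are nonnegative and monotone on $I$, with upper bounds $2t^*/\delta$ and $3t^*/\delta$. Applying \eqref{e:layer} to each gives
\begin{equation}\label{e:two}
\Bigl|\int_Ig\,d(\hat F-F)\Bigr|\le\frac{5t^*D}{\delta}.
\end{equation}
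Finally, $\int_J\hat g\,d\hat F$ and $\int_Jg\,dF$ both lie between $0$ and $t^*\{F(J)+D\}$. Together with \eqref{e:one} and \eqref{e:two}, this shows that
\[
\Bigl|\int_{\mathcal X}\hat g\,d\hat F-\int_{\mathcal X}g\,dF\Bigr|\le\frac{10t^*D}{\gamma\delta}+t^*F(J).
\]
Summing over $r$ proves the theorem for matched times.

For limiting times, the rectangle $\{X\in B(x),\,\hat\tau(x)<Y\le t^*,\,\Delta=1\}$ contains no observation. Its probability is therefore at most $D$, which gives $\hat\tau(x)\ge\tau(x;D)$. For each $x$ we also have $\hat\tau(x)\le\tau(x;0)$ almost surely. By Fubini's theorem, almost surely this holds for $F$-almost every $x$. Since $g(x)$ is $1$-Lipschitz in its restriction time, replacing $\hat\tau(x)$ by $\tau(x;0)$ changes $d$ by at most $\rho(D)$.
\end{proof}

We now use Hoeffding's inequality \cite{hoeffding}: for a fixed event $A$ and any $\epsilon>0$, $P\{|\hat P(A)-P(A)|>\epsilon\}\le2e^{-2n\epsilon^2}$.

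\begin{lemma}\label{le:grid}
For all $n$ and $\epsilon>0$, $P(D>10\epsilon)\le(4/\epsilon)^4e^{-2n\epsilon^2}$.
\end{lemma}

\begin{proof}
The claim is trivial unless $1/n\le\epsilon\le1$. Let $k=\lceil1/\epsilon\rceil\le2/\epsilon$. The quantiles of $X$ of orders $1/k,\dots,(k-1)/k$ divide the line into at most $2k-1$ cells, namely the quantile points and the open gaps that remain. Each gap has probability at most $\epsilon$. At most $2k^2$ intervals are unions of cells, and every interval lies between two of these that differ by at most two gaps.

Do the same for $Y$. This produces at most $8k^4$ grid rectangles, and every rectangle lies between two of them whose probabilities differ by at most $4\epsilon$. Outside an event of probability at most $16k^4e^{-2n\epsilon^2}$, all grid rectangles satisfy $|\hat P-P|\le\epsilon$. In that case $D\le5/n+5\epsilon\le10\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ss}]
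The first inequality of Condition~1 gives $P(C\ge t^*)\ge\gamma$.

(a) Theorem~\ref{th:path} with $\delta=\eta$ gives $|\hat d_j-d_j|\le KD_j$, where $K=20t^*/(\gamma\eta)+L$. By Lemma~\ref{le:grid}, for every $z>0$,
\begin{equation}\label{e:tail}
P(|\hat d_j-d_j|>z)\le(40K/z)^4\exp\{-nz^2/(50K^2)\}.
\end{equation}
An active $j$ has $d_j\ge2\gamma_n$, so it is missed only if $|\hat d_j-d_j|>\gamma_n$. Take $z=\gamma_n$ and sum over $\mathcal M_*$. Half of the exponent absorbs the factor $n^{4\phi}$, leaving the claim with $b=c_0^2/(400K^2)$.

(b) Choose $\delta\in(0,1]$ such that $t^*\omega_j(\delta)+\rho_j(\delta)\le m/3$ for all $n$ and all active $j$. Define $\epsilon$ by $10\epsilon=\min\{\delta,\,m\gamma\delta/(60t^*)\}$. For large $n$, every active $j$ has $d_j>m$, and $\gamma_n\le m/3$. If $D_j\le10\epsilon$, then $\rho_j(D_j)\le\rho_j(\delta)$, and Theorem~\ref{th:path} gives $\hat d_j>m/3\ge\gamma_n$. Sum the bound of Lemma~\ref{le:grid} over $\mathcal M_*$ to obtain the claim with $b=2\epsilon^2$. Enlarging $b_1$ covers the finitely many remaining $n$.
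\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:size}]
Apply \eqref{e:tail} with $z=\gamma_n/2$ to all $p_n$ covariates. Outside the union of these events, every selected $j$ has $d_j\ge\gamma_n/2$. Hence $|\hat{\mathcal M}|\,\gamma_n/2\le\sum_jd_j$.
\end{proof}

\section*{Appendix B: Two Examples}

These examples are not used in the proofs. In both, $n\ge2$, $C=5$ and $X_1\in\{0,1,2\}$. The other covariates are uniform on $\{0,1,2\}$ and independent of $(X_1,T)$, so their indices vanish. We take $\mathcal X_j=[0,1]$. Each example satisfies Conditions~1--3 with $\mathcal M_*=\{1\}$, yet $P(1\in\hat{\mathcal M})\to0$. This remains so if $\hat d_1$ is averaged over all subjects.

\medskip\noindent\textbf{Example 1 (a rare lower stratum).}
Let $X_1$ equal $0,1,2$ with probabilities $n^{-2},\ \frac12-n^{-2},\ \frac12$. Let $T=1$ if $X_1=0$ and $T=3$ otherwise. Set $t^*$ and all restriction times equal to $2$. The lower stratum at $x=1$ gives
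\[
d_1\ge(\tfrac12-n^{-2})(1-n^{-2})\ge\tfrac3{16}.
\]
With probability at least $1-1/n$, no subject has $X_1=0$. All KM curves then equal one on $\mathcal T$, and $\hat d_1=0$. So the requirement on $\omega_j$ cannot be omitted.

\medskip\noindent\textbf{Example 2 (unrelated restriction times).}
Let $X_1$ be uniform and $t^*=4$. Draw $T$ uniformly from the list $(1,3,6,6)$ if $X_1=0$, and from $(2,2,3,6)$ otherwise. The two restricted means at time $4$ are $3$ and $11/4$, so specifying $\tau_1^r=4$ gives $d_1=1/12$.

Now compute $\hat d_1$ with last failure times. Their limiting value is $3$ in every stratum of positive probability, and both restricted means at time $3$ equal $5/2$. The index with limiting times is therefore zero. For that index Condition~4 holds, since $\omega_1(1/3)=0$ and $\rho_1(u)=0$ for $u<1/12$. By \eqref{e:tail}, $P(\hat d_1\ge\gamma_n)\to0$. The same failure occurs with $t^*=\tau_1^r=2$ if last failure times are allowed to leave $\mathcal T$.

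Finally, keep $t^*=4$ and reset $T$ to $4$ with probability $n^{-2}$, independently of everything else. The limiting times become $4$, and the index with limiting times becomes $(1-n^{-2})/12$. The sample is unchanged with probability at least $1-1/n$, so screening still fails. Hence the requirement on $\rho_j$ cannot be omitted either.

\end{document}
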